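# MinMax Mean-Field Teams with Intermittent Sharing and Gaussian Noise: A Scaling Law at a Nondegenerate Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case performance that a leader and $n$ followers lose when the average state of the followers is broadcast only at prescribed instants. The model is linear quadratic, with a finite horizon, nondegenerate Gaussian noises and initial follower states, and a soft-constrained adversary. The game with permanent sharing is assumed to satisfy the usual concavity condition. The loss is minimized over all measurable strategies, including nonlinear and asymmetric ones. A gain $\rho$, independent of $n$, is attached to each interval between broadcasts. The least loss is $O(1/n)$ if all gains are below one, and it stays bounded away from zero if some gain exceeds one. The main result describes the transition under an explicit nondegeneracy condition. Up to an arbitrarily small relative error and an $O(1/n)$ term, each critical interval contributes $\max_{s\ge0}\{(\rho-1)s^2+2bs/\sqrt n-\kappa s^4\}$, with explicit $b$ and $\kappa$, and a linear strategy attains this value. In particular, if the first interval is critical and the initial mean-field is not shared, then $n^{2/3}$ times the least loss converges to $3(b^4/16\kappa)^{1/3}$. When this limit is positive, the usual predictor-based strategy has infinite worst-case cost for every $n$. Two examples are solved in closed form.

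## I. Introduction

Large networks of vehicles, robots and sensors are often coordinated through an aggregate such as the average state, or mean-field. Collecting and broadcasting this aggregate is expensive, so one would like to predict it most of the time. The law of large numbers justifies this when the agents are driven by independent noises. It does not protect against a disturbance that pushes all agents in the same direction.

MinMax control treats such a disturbance as an opponent who pays a quadratic penalty [2]. Baharloo, Arabneydi and Aghdam [1] solve this game for a leader-follower network in which the mean-field is always shared, using the decomposition of [3]. They also ask for a strategy whose loss vanishes as $n\to\infty$ when sharing is intermittent, and they propose to substitute a prediction for the missing mean-field. Theorem 2 of [1] asserts that this works, with no condition on the sharing instants. We show that a condition is needed. This raises the question studied here: what is the least loss at the point where the broadcasts become too rare?

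There are two difficulties. First, each follower sees a noisy trace of a common disturbance in its own state. The population can therefore react to an attack without communicating, and the failure of one predictor says little about other strategies. Second, the information structure is non-classical. The followers can signal through the dynamics, so a lower bound cannot be restricted to linear strategies [4].

Without an adversary, losses of order $1/n$ are obtained in [5] for this network and in [6] for smooth convex problems. Robust mean-field games are studied in [7]. Asymptotically optimal strategies for robust social control are constructed in [8], [9] under sufficient conditions; in [8] these include uniform concavity in the disturbance for fixed control processes. The closest work on intermittent information is that of Maity [10], who considers one pursuer and one evader without noise. There, an additional Riccati equation on each interval between transmissions decides whether the pursuer keeps the full-information value or has unbounded cost, and no intermediate outcome occurs. Our gain $\rho$ is the counterpart of that test, which goes back to sampled-data $H_\infty$ control [2].

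In this paper, we show that the local observations do not move the threshold given by this test, but they do change what happens there. Under a nondegeneracy condition, the jump to infinite cost is replaced by a continuous transition, which we compute with exact constants. The formula has the form of the Landau free energy of a mean-field magnet [11], with the sampling error of the initial mean-field acting as the external field. To the best of our knowledge, neither this law nor the exponent $2/3$ has appeared for MinMax mean-field control. The lower bound borrows the idea of hiding an attack in noise [12] and that of reducing a dynamic team to a static one [13]. As in Kyle's trading model [14], our adversary acts in proportion to the error of a public estimate.

Section II formulates the problem, and Section III states the results. Section IV contains two examples, and Section V concludes. The proofs are in the appendices.

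## II. Problem Formulation

Throughout, $\mathbb N_k=\{1,\dots,k\}$, $x_{1:k}=(x_1,\dots,x_k)$ and $|x|_G^2=x^\top Gx$. A pair $(a,b)$ is a stacked column vector with a leader part and a follower part. The map $\iota v=(0,v)$ inserts a follower part, and $\iota^\top$ extracts it. For follower variables, $\bar x=\frac1n\sum_{i=1}^nx^i$ and $\breve x^i=x^i-\bar x$.

We use the model of [1]. For $t\in\mathbb N_T$ and $i\in\mathbb N_n$,

$$
\begin{aligned}
x^0_{t+1}&=A^0_tx^0_t+B^0_tu^0_t+S^0_t\bar x_t+d^0_t+w^0_t,\\
x^i_{t+1}&=A_tx^i_t+B_tu^i_t+S_t\bar x_t+E_tx^0_t+d^i_t+w^i_t.
\end{aligned}
$$

States $x$, disturbances $d$ and noises $w$ lie in $\mathbb R^{\ell_x}$, and actions $u$ lie in $\mathbb R^{\ell_u}$. The initial states and noises are mutually independent.

The mean-field is broadcast at the instants of a fixed, possibly empty, set $\mathcal S\subseteq\mathbb N_T$. Let $z_t=\bar x_t$ if $t\in\mathcal S$, and $z_t=\mathtt{blank}$ otherwise. A strategy $\mathbf g$ consists of arbitrary Borel control laws with perfect recall:

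$$
u^0_t=g^0_t(x^0_{1:t},z_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},x^0_{1:t},z_{1:t}).
$$

A disturbance $\mathbf d$ is any square-integrable process adapted to $\mathcal F_t$. This $\sigma$-field is generated by the initial states, the noises before time $t$, and independent private randomness of the adversary. The randomization is only a convenience: conditioning on it shows that it does not increase the worst-case cost.

### A. Problem statement

For an attenuation parameter $\gamma>0$, the cost is

$$
\begin{aligned}
J_n^\gamma(\mathbf g,\mathbf d)=\mathbb E\sum_{t=1}^T\Big[&\frac1n\sum_{i=1}^n\big(|x^i_t|^2_{Q_t}+|u^i_t|^2_{R_t}-\gamma^2|d^i_t|^2\big)+|x^0_t|^2_{Q^0_t}+|u^0_t|^2_{R^0_t}\\
&-\gamma^2|d^0_t|^2+|\bar x_t-x^0_t|^2_{F_t}+|\bar x_t|^2_{P_t}+|\bar u_t|^2_{H_t}\Big].
\end{aligned}
$$

Let $J_n^{\gamma,*}$ be the MinMax value when $\mathcal S=\mathbb N_T$. The least loss under the schedule $\mathcal S$ is

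$$
\Delta_n(\gamma)=\inf_{\mathbf g}\sup_{\mathbf d}J_n^\gamma(\mathbf g,\mathbf d)-J_n^{\gamma,*}\ge0 .
$$

Problem 2 of [1] has a solution exactly when $\Delta_n(\gamma)\to0$.

**Problem 1.** Locate the threshold at which $\Delta_n(\gamma)$ ceases to vanish as $n\to\infty$.

**Problem 2.** Determine $\Delta_n(\gamma)$ near this threshold, jointly in $\gamma$ and $n$, and find a strategy that attains it asymptotically.

Under the assumptions stated below, the contributions are as follows.

1. We locate the threshold over all strategies (Theorem 1).
2. We solve Problem 2 at every nondegenerate threshold, with matching constants in the upper and lower bounds (Theorem 2 and Corollary 1).

## III. Main Results

As in [1], let $\bar B_t=\operatorname{diag}(B^0_t,B_t)$, $\bar R_t=\operatorname{diag}(R^0_t,R_t+H_t)$ and

$$
\bar A_t=\begin{bmatrix}A^0_t&S^0_t\\E_t&A_t+S_t\end{bmatrix},\qquad
\bar Q_t=\begin{bmatrix}Q^0_t+F_t&-F_t\\-F_t&Q_t+P_t+F_t\end{bmatrix}.
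$$

Starting from $M_{T+1}=0$, consider the standard recursion [2]

$$
\begin{aligned}
N_t&=\gamma^2\mathbf I-M_{t+1},\qquad \Gamma_t=\gamma^2N_t^{-1},\qquad G_t=R_t+B_t^\top M_{t+1}\Gamma_tB_t,\\
L_t&=-G_t^{-1}B_t^\top M_{t+1}\Gamma_tA_t,\qquad M_t=Q_t+A_t^\top M_{t+1}\Gamma_tA_t-L_t^\top G_tL_t .
\end{aligned}\tag{1}
$$

Its solution carries a breve for the data $(A_t,B_t,Q_t,R_t)$, and a bar for the data $(\bar A_t,\bar B_t,\bar Q_t,\bar R_t)$.

**Assumption 1.** For all $t$, $Q_t,\bar Q_t\succeq0$ and $R_t,\bar R_t,\breve N_t,\bar N_t\succ0$.

This is the saddle-point condition under permanent sharing. It holds on an open set of values of $\gamma$, where the matrices in (1) are continuous in $\gamma$ and $\breve G_t,\bar G_t\succ0$.

**Assumption 2.** The model data do not depend on $n$, and $x^0_1$ is square integrable. For $i\in\mathbb N_n$, $x^i_1\sim\mathcal N(\hat m_1,\Sigma^x)$ and $w^i_t\sim\mathcal N(0,\Sigma^1_t)$. Also, $w^0_t\sim\mathcal N(0,\Sigma^0_t)$. All these covariance matrices are positive definite.

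Cut $\mathbb N_T$ just before each instant of $\mathcal S$. This gives *intervals* $I=\{\tau,\dots,\tau'\}$, in which only the first instant can carry a broadcast. Define

$$
\begin{aligned}
\Phi_t&=\iota^\top\bar\Gamma_t(\bar A_t\iota+\bar B_t\iota\breve L_t),\qquad \Theta_t=\iota^\top\bar\Gamma_t\bar B_t\iota,\qquad D_t=\iota\breve L_t-\bar L_t\iota,\\
\Psi_t&=\bar\Gamma_t(\bar A_t\iota+\bar B_t\iota\breve L_t)-\iota\breve\Gamma_t(A_t+B_t\breve L_t),\qquad \Xi_t=\bar\Gamma_t\bar B_t\iota-\iota\breve\Gamma_tB_t .
\end{aligned}
$$

On sequences indexed by $I$, define linear maps $\mathcal T$ and $\mathcal K$ by

$$
e_\tau=0,\qquad e_{t+1}=\Phi_te_t+\Theta_tk_t+\iota^\top\eta_t,\qquad(\mathcal T\eta+\mathcal Kk)_t=D_te_t+\iota k_t, \tag{2}
$$

where $\eta_t\in\mathbb R^{2\ell_x}$ and $k_t\in\mathbb R^{\ell_u}$. The input $\eta_t$ is weighted by $\bar N_t$, the input $k_t$ by $\breve G_t$, and the output by $\bar G_t$. For vectors and sequences of these three types, $\langle\cdot,\cdot\rangle$, $|\cdot|$ and adjoints always refer to these weights. The *gain* $\rho_I$ of the interval is the largest eigenvalue of $\mathcal T^*\mathcal T$, and $\lambda_I=\rho_I-1$.

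Let $\phi$ be a unit eigenvector for $\rho_I$, and put $\psi=\mathcal T\phi$ and $q=\mathcal K^*\psi$. Let $e^\phi$ be the state of (2) for $\eta=\phi$ and $k=0$. With

$$
p_{\tau'+1}=0,\qquad p_t=\Phi_t^\top p_{t+1}+D_t^\top\bar G_t\psi_t,
$$

summation by parts gives

$$
\rho_I\bar N_t\phi_t=\iota p_{t+1},\qquad \breve G_tq_t=\iota^\top\bar G_t\psi_t+\Theta_t^\top p_{t+1}. \tag{3}
$$

Next, define

$$
(a^0_t,a^1_t)=\Psi_te^\phi_t+\phi_t,\qquad j^l_t=\sum_{\tau\le r<t}(a^l_r)^\top(\Sigma^l_r)^{-1}a^l_r,\quad l=0,1.
$$

The sequences $a^0$ and $a^1$ are the traces that the attack $\phi$ leaves in the motion of the leader and of one follower. The numbers $j^0_t$ and $j^1_t$ are the corresponding Fisher informations about its amplitude. The two constants of the scaling law are

$$
\kappa_I=\underbrace{\sum_{t\in I}\big(|\psi_t|^2-|\phi_t|^2\big)j^0_t}_{\kappa^0}+\underbrace{\sum_{t\in I}|q_t|^2j^1_t}_{\kappa^1},\qquad
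b_I=\begin{cases}(p_1^\top\Sigma^xp_1)^{1/2},&\tau=1\notin\mathcal S,\\0,&\tau\in\mathcal S.\end{cases}
$$

We now describe the strategies. On each interval, start an estimate at $m_\tau=\bar x_\tau$ if $\tau\in\mathcal S$, and at $m_1=\hat m_1$ otherwise. Write $\hat X_t=(x^0_t,m_t)$. Given a common correction $c_t$ and local corrections $k^i_t$, set

$$
\begin{aligned}
(u^0_t,u^i_t)&=\bar L_t\hat X_t+c_t+\iota\big(\breve L_t(x^i_t-m_t)+k^i_t\big),\\
(\tilde x^0_{t+1},m_{t+1})&=\bar\Gamma_t\big((\bar A_t+\bar B_t\bar L_t)\hat X_t+\bar B_tc_t\big).
\end{aligned}\tag{4}
$$

The prediction $m_{\tau'+1}$ is discarded when the next interval starts. The residuals are

$$
\begin{aligned}
y^0_t&=x^0_{t+1}-\tilde x^0_{t+1},\\
y^i_t&=x^i_{t+1}-m_{t+1}-\breve\Gamma_t\big((A_t+B_t\breve L_t)(x^i_t-m_t)+B_tk^i_t\big).
\end{aligned}\tag{5}
$$

Let $\phi_{>r}$ be $\phi$ with its entries up to time $r$ set to zero, and let $\chi^r=\psi_{>r}-\mathcal T\phi_{>r}$. The sequence $\chi^r$ vanishes up to time $r$. Given one number $\epsilon\ge0$ for each interval, the linear strategy $\mathbf g^\epsilon$ is (4) with

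$$
c_t=-\epsilon\sum_{\tau\le r<t}\chi^r_t\,(a^0_r)^\top(\Sigma^0_r)^{-1}y^0_r,\qquad
k^i_t=-\epsilon\,q_t\sum_{\tau\le r<t}(a^1_r)^\top(\Sigma^1_r)^{-1}y^i_r. \tag{6}
$$

For $\epsilon=0$ we obtain the strategy $\mathbf g^0$ of [1]. Here the worst-case disturbance in the predictor of [1] is evaluated at the estimate, as the information structure requires.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\rho_I<1$ for every interval, the loss of $\mathbf g^0$ is $O(1/n)$.*
2. *If $\rho_I>1$ for some interval, then $\liminf_{n\to\infty}\Delta_n(\gamma)>0$.*
3. *If some interval has $\rho_I>1$, or has $\rho_I=1$ and $b_I>0$, then $\sup_{\mathbf d}J^\gamma_n(\mathbf g^0,\mathbf d)=\infty$ for every $n$.*

*Proof.* See Appendix IV. ∎

Now fix $\gamma_c$ such that $\max_I\rho_I(\gamma_c)=1$. Call an interval *critical* if $\rho_I(\gamma_c)=1$.

**Assumption 3 (nondegeneracy).** At $\gamma_c$, on each critical interval, the eigenvalue $1$ is simple, $\phi_\tau\ne0$, and $\kappa_I>0$.

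On a critical interval, $\lambda_I$, $b_I$ and $\kappa_I$ are then continuous functions of $\gamma$ near $\gamma_c$. The next result gives cases in which the assumption is automatic.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\rho_I=1$, and let $\Phi_t$ be invertible for $t\in I$. Then $\phi_\tau\ne0$ and $p_\tau\ne0$, so that $b_I>0$ if $\tau=1\notin\mathcal S$. The eigenvalue is simple if $\ell_x=1$. Moreover, $\kappa_I>0$ if the leader is uncontrolled ($B^0_t\equiv0$) or decoupled ($S^0_t,E_t,F_t\equiv0$).*

*Proof.* See Appendix IV. ∎

**Theorem 2.** *Let Assumptions 1–3 hold at $\gamma_c$, and define*

$$
\Lambda_n(\gamma)=\sum_{I\ \mathrm{critical}}\ \max_{s\ge0}\Big\{\lambda_I(\gamma)s^2+\frac{2b_I(\gamma)}{\sqrt n}\,s-\kappa_I(\gamma)s^4\Big\}.
$$

*For every $\delta>0$ there are constants $C$ and $n_0$ and a neighborhood of $\gamma_c$ on which, for all $n\ge n_0$,*

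$$
(1-\delta)\Lambda_n(\gamma)-\frac Cn\ \le\ \Delta_n(\gamma)\ \le\ (1+\delta)\Lambda_n(\gamma)+\frac Cn .
$$

*The upper bound is achieved by a strategy $\mathbf g^\epsilon$.*

*Proof.* See Appendices I–IV. ∎

**Corollary 1.** *Let Assumptions 1–3 hold at $\gamma_c$.*

1. *If the first interval $I$ is critical and $1\notin\mathcal S$, then*
$$
\lim_{n\to\infty}n^{2/3}\Delta_n(\gamma_c)=3\Big(\frac{b_I^4}{16\kappa_I}\Big)^{1/3}.
$$
*Otherwise, $\Delta_n(\gamma_c)=O(1/n)$.*
2. *As $\gamma\to\gamma_c$, both $\liminf_n\Delta_n(\gamma)$ and $\limsup_n\Delta_n(\gamma)$ equal*
$$
(1+o(1))\sum_{I\ \mathrm{critical}}\frac{\max(\lambda_I,0)^2}{4\kappa_I}.
$$
3. *Suppose that $I$ is the only critical interval, $\gamma_n\to\gamma_c$ and $n^{1/3}\lambda_I(\gamma_n)\to x\in\mathbb R$. Then, with $b_I$ and $\kappa_I$ evaluated at $\gamma_c$,*
$$
n^{2/3}\Delta_n(\gamma_n)\to\max_{s\ge0}\{xs^2+2b_Is-\kappa_Is^4\}.
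$$

*Proof.* For parts 1 and 3, replace $s$ by $n^{-1/6}s$ in $\Lambda_n$. When $x=0$, the maximizer satisfies $s^3=b_I/(2\kappa_I)$. In the second case of part 1, $\Lambda_n(\gamma_c)=0$. For part 2, let $n\to\infty$ in Theorem 2. ∎

**Remark 1.** The three terms of $\Lambda_n$ have a direct meaning. An attack of random amplitude, with standard deviation $s$, earns $\lambda_Is^2$ if nobody reacts. It earns a further $2b_Is/\sqrt n$ if it is aligned with the initial sampling error. The best estimate of the amplitude available to any one agent has variance of order $s^4$, and the team recovers only $\kappa_Is^4$ by reacting. A broadcast at time $1$ changes no $\rho_I$, but it removes the second term and reduces the critical loss to $O(1/n)$.

## IV. Numerical Examples

In both examples the states are scalar, $A^0_t=A_t=B^0_t=B_t=1$, and all variances equal one. Parameters that are not listed are zero. In particular, $\breve M_t=\breve L_t=0$.

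**Example 1.** A leader and its followers seek consensus at time $T=3$ with no sharing. Let $F_3=5$, $R^0_t=16$ and $R_t=20$. Put $\beta=\gamma^{-2}$ and $v=(-1,1)$. Then $\bar M_3=5vv^\top$ and $\bar M_2=16vv^\top/(5-32\beta)$, and Assumption 1 holds exactly when $\gamma^2>12.8$. The map $\mathcal T$ has rank one, and

$$
\rho=(D_2^\top\bar G_2D_2)(\iota^\top\bar N_1^{-1}\iota)=\frac{9\beta(5-48\beta)}{(1-10\beta)(5-32\beta)(5-64\beta)}.
$$

This is increasing in $\beta$ and equals one at $\gamma_c=4$. For $12.8<\gamma^2<16$, the saddle point under permanent sharing exists, but no strategy has vanishing loss without sharing. Hence [1, Theorem 2] does not hold as stated.

At $\gamma_c$ we have $\bar N_1^{-1}=(\mathbf I+vv^\top)/16$, $\Phi_1=2$ and $\bar G_2D_2=\frac{40}3v$. Consequently,

$$
\phi_1=\frac{(-1,2)}{\sqrt{32}},\qquad b^2=32,\qquad j^0_2=\frac1{32},\qquad j^1_2=\frac18,\qquad |\psi_2|^2=1,\qquad|q_2|^2=\frac{10}9 .
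$$

Thus $\kappa=\frac1{32}+\frac5{36}=\frac{49}{288}$, Assumption 3 holds, and

$$
\Delta_n(4)\sim12\,(288/49)^{1/3}\,n^{-2/3}\approx21.7\,n^{-2/3}.
$$

At the same value of $\gamma$, the worst-case cost of $\mathbf g^0$ is infinite for every $n$.

**Example 2.** Let $T\ge3$, $P_T=1$ and $R^0_t=R_t=1$, so that the leader is decoupled. Assumption 1 holds for $\gamma>1$. The follower entry of $\bar M_t$ is $1/\mu_t$, where $\mu_t=1+(T-t)(1-\gamma^{-2})$.

On an interval, let $t'=\min(\tau'+1,T)$. With no noise and $m=c=d^0=0$, the quadratic form $|V|^2-|\eta|^2$ of Appendix I equals

$$
\frac1{\mu_{t'}}\Big(e_\tau+\sum_{\tau\le t<t'}(\bar k_t+\bar d_t)\Big)^2-\frac{e_\tau^2}{\mu_\tau}+\sum_{t\in I}(\bar k_t^2-\gamma^2\bar d_t^2). \tag{7}
$$

Setting $e_\tau=\bar k=0$ shows that $\lambda_I$ has the sign of $T-\tau-\gamma^2(T-t'+1)$. For fixed $\gamma$, the least number of broadcasts that gives vanishing loss is therefore $\log T/\log\gamma^2+O(1)$.

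With no sharing, the threshold is $\gamma_c^2=h:=T-1$. There $\phi$ corresponds to a constant disturbance $\bar d_t=\alpha$ for $t<T$, and $a^1_t=\alpha$. This disturbance is a stationary point of (7), so derivatives of (7) at fixed $\bar d$ and at fixed $\eta$ agree. Differentiating in $e_1$ and $\bar k_t$ gives $p_1=q_t=h\alpha$ for $t<T$. Hence $\kappa=\alpha^4h^3(h-1)/2$. By Proposition 1 and Corollary 1,

$$
\Delta_n(\sqrt{T-1})\sim\frac32\Big(\frac{T-1}{T-2}\Big)^{1/3}n^{-2/3}.
$$

## V. Conclusions

For Gaussian leader-follower networks, one gain per interval locates the threshold at which intermittent sharing stops being asymptotically as good as permanent sharing. Near a nondegenerate threshold, the least loss over all strategies is given to leading order, up to an $O(1/n)$ term, by maxima of quartic polynomials. A linear strategy with one tuning parameter per interval attains it. The results do not cover degenerate thresholds, the exact loss far beyond the threshold, or non-Gaussian noise.

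## Appendix I: Decomposition of the Loss

Assumptions 1 and 2 hold in all appendices. Write $\nu=n^{-1/2}$ and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. The subscript $I$ is omitted when the interval is fixed. Constants $C$ may change from line to line. They do not depend on $n$, the strategy or the disturbance, and they are locally uniform in $\gamma$.

Call a strategy *proper* if its actions are square integrable under every disturbance. Linear strategies are proper. A strategy that is not proper has infinite worst-case cost, by Assumption 1, and can be ignored.

Let $X_t=(x^0_t,\bar x_t)$ and $U_t=(u^0_t,\bar u_t)$, and define

$$
\begin{aligned}
V_t&=U_t-\bar L_tX_t,&\eta_t&=(d^0_t,\bar d_t)-(\bar\Gamma_t-\mathbf I)(\bar A_tX_t+\bar B_tU_t),\\
\breve v^i_t&=\breve u^i_t-\breve L_t\breve x^i_t,&\breve\eta^i_t&=\breve d^i_t-(\breve\Gamma_t-\mathbf I)(A_t\breve x^i_t+B_t\breve u^i_t).
\end{aligned}
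$$

These four variables are weighted by $\bar G_t$, $\bar N_t$, $\breve G_t$ and $\breve N_t$, respectively.

The actions at time $t$ are $\mathcal F_t$-measurable. The adversary may therefore choose adapted square-integrable $\eta_t$ and $\breve\eta^i_t$, with $\sum_i\breve\eta^i_t=0$, in place of $d_t$. Against a proper strategy, the resulting disturbance is square integrable. This follows by induction on $t$, extending the disturbance built so far by zero.

**Lemma 1.** *For a proper strategy, $J^\gamma_n(\mathbf g,\mathbf d)-J^{\gamma,*}_n=\sum_I\mathcal E_I$, where, with all sequences restricted to $I$,*

$$
\mathcal E_I=\|V\|^2-\|\eta\|^2+\frac1n\sum_{i=1}^n\big(\|\breve v^i\|^2-\|\breve\eta^i\|^2\big).
$$

*Proof.* As in [1], the dynamics and the cost split into a part in $X_t$, with the barred data, and an average of parts in $\breve x^i_t$, with the data $(A_t,B_t,Q_t,R_t)$. For either set of data, completing squares in $d$ and then in $u$ gives

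$$
\begin{aligned}
&|x|_{Q_t}^2+|u|_{R_t}^2-\gamma^2d^\top d+|A_tx+B_tu+d|^2_{M_{t+1}}\\
&\qquad=|x|^2_{M_t}+|u-L_tx|^2_{G_t}-|d-(\Gamma_t-\mathbf I)(A_tx+B_tu)|^2_{N_t}.
\end{aligned}
$$

Summing over $t$ and taking expectations shows that $J^\gamma_n-\sum_I\mathcal E_I$ does not depend on $(\mathbf g,\mathbf d)$. Under permanent sharing the team can enforce $V=0$ and $\breve v^i=0$, while the adversary can always enforce $\eta=0$ and $\breve\eta^i=0$. The constant is therefore $J^{\gamma,*}_n$. ∎

Any actions can be written in the form (4). The leader part of $c_t$ is determined by $u^0_t$. Its follower part may be chosen freely, and this choice determines the $k^i_t$. Put $e_t=\bar x_t-m_t$. The dynamics read

$$
X_{t+1}=\bar\Gamma_t(\bar A_tX_t+\bar B_tU_t)+\eta_t+(w^0_t,\bar w_t),\qquad
\breve x^i_{t+1}=\breve\Gamma_t(A_t\breve x^i_t+B_t\breve u^i_t)+\breve\eta^i_t+\breve w^i_t .
$$

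Substituting (4) and (5) gives, on each interval,

$$
\begin{aligned}
e_{t+1}&=\Phi_te_t+\Theta_t\bar k_t+\iota^\top\eta_t+\bar w_t,\\
(y^0_t,y^i_t)&=\Psi_te_t+\Xi_t\bar k_t+\eta_t+(w^0_t,\ w^i_t+\breve\eta^i_t),\\
V_t&=D_te_t+c_t+\iota\bar k_t,\qquad\breve v^i_t=k^i_t-\bar k_t .
\end{aligned}\tag{8}
$$

Let $\omega=(e_\tau,\bar w_{\tau:\tau'})$. This vector does not depend on the strategy or the disturbance, and $\|\omega\|\le C\nu$. Comparing (8) with (2),

$$
V=\mathcal T\eta+\mathcal K\bar k+c+f,\qquad\langle\psi,f\rangle=p_\tau^\top e_\tau+\sum_{t\in I}p_{t+1}^\top\bar w_t, \tag{9}
$$

where $f$ is a fixed linear function of $\omega$. Note that $\|f\|\le C\nu$ and $\|p_\tau^\top e_\tau\|=b\nu$.

If $b>0$, let $\xi=p_1^\top e_1/(b\nu)$. If $b=0$, let $\xi$ be a private $\mathcal N(0,1)$ variable of the adversary, independent of everything used on earlier intervals. In both cases $\xi$ is standard normal and $\mathcal F_\tau$-measurable, and

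$$
\mathbb E\,\xi\langle\psi,f\rangle=b\nu. \tag{10}
$$

Finally, for a linear map $\mathcal A$ of norm $a<1$, maximizing $(a|x|+|y|)^2-|x|^2$ over $|x|$ gives

$$
|\mathcal Ax+y|^2-|x|^2\le|y|^2/(1-a^2). \tag{11}
$$

## Appendix II: A Lower Bound for All Strategies

We use the Gaussian maximal correlation theorem [15]. It states that, for jointly Gaussian vectors $Z$ and $Z'$, the supremum of the correlation between a square-integrable function of $Z$ and one of $Z'$ equals the supremum over linear functions.

**Lemma 2.** *There are $s_0>0$, $n_0$ and $C$, locally uniform in $\gamma$, with the following property. Let $0\le s\le s_0$ and $n\ge n_0$. For every proper strategy and every disturbance before $I$, there is a disturbance on $I$ such that*

$$
\mathcal E_I\ge\lambda s^2+2bs\nu-\kappa s^4-C\big[(|\lambda|+s)(s^4+s\nu)+\nu^2\big].
$$

*Proof.* **Step 1: an attack that prevents signaling.** Put $\theta=s\xi$. If $\tau\in\mathcal S$, let $\mathcal C_\tau$ be generated by the states of all agents up to time $\tau$. Otherwise, let it be generated by $x^0_1$. Let $\mathcal C_t$ be generated by $\mathcal C_\tau$ and the variables $\theta a^0_r+w^0_r$, $\tau\le r<t$.

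Let $Z^i_t$ collect the variables $\theta a^1_r+w^i_r$, $\tau\le r<t$, together with $x^i_1$ when $\tau=1\notin\mathcal S$. Let $\mathcal C^i_t$ be generated by $\mathcal C_t$ and $Z^i_t$. For $\hat\theta_t=\mathbb E[\theta\mid\mathcal C_t]$, Gaussian conditioning gives

$$
\|\theta-\hat\theta_t\|^2=\frac{s^2}{1+s^2j^0_t},\qquad\|\hat\theta_t\|\le Cs^2. \tag{12}
$$

Put $h_t=(\theta-\hat\theta_t)\phi_t$, and let $e^h$ be the state of (2) for $\eta=h$ and $k=0$. Then $e^h_t-\theta e^\phi_t$ is $\mathcal C_t$-measurable. Choose the follower part of $c_t$ to be the $\mathcal C_t$-measurable vector for which

$$
\mathbb E[\bar k_t\mid\mathcal C_t]=0. \tag{13}
$$

The adversary plays

$$
\breve\eta^i_t=0,\qquad\eta_t=h_t+\eta'_t,\qquad\eta'_t=-\Psi_t(e_t-e^h_t)-\Xi_t\bar k_t.
$$

By (8), $(y^0_t,y^i_t)$ equals $(\theta a^0_t+w^0_t,\ \theta a^1_t+w^i_t)$ plus a $\mathcal C_t$-measurable vector. Induction on $t$, using (4) and (5), now shows that $x^0_{1:t}$, $z_{1:t}$, $m_t$, $u^0_t$ and $c_t$ are $\mathcal C_t$-measurable. It also shows that $x^i_{1:t}$, $u^i_t$ and $k^i_t$ are $\mathcal C^i_t$-measurable. Thus the information of each agent is contained in a $\sigma$-field that the actions on $I$ cannot influence.

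The difference $e-e^h$ obeys a linear recursion driven by $\bar k$ and $\omega$. Hence $\eta'$ is a linear function of $(\bar k,\omega)$, with deterministic coefficients that do not depend on $n$ or $s$.

**Step 2: the response of the followers is small.** Let $K_t^2=\frac1n\sum_i\|k^i_t\|^2$ and $K^2=\sum_{t\in I}K_t^2$. We claim that, for every deterministic sequence $q'$,

$$
\|\bar k\|\le C(s+\nu)K,\qquad|\mathbb E\,\theta\langle q',\bar k\rangle|\le\sum_{t\in I}|q'_t|\Big(s^2\sqrt{j^1_t}+2s\nu\Big)K_t. \tag{14}
$$

We have $\operatorname{Var}\theta=s^2$ and $\operatorname{Cov}(\theta,x^i_1)=O(s\nu)$. For $i\ne i'$, the covariance of $(Z^i_t,Z^{i'}_t)$ therefore differs by $O(s^2+s\nu)$ from a fixed positive definite block-diagonal matrix.

Given $\mathcal C_t$, this pair is still Gaussian and the same estimate holds. Indeed, $\mathcal C_\tau$ is independent of all the Gaussian variables involved. The other generators of $\mathcal C_t$ have covariance bounded below, and their covariance with the pair is $O(s^2+s\nu)$.

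For small $s$, the maximal correlation theorem then bounds the conditional correlation between any function of $Z^i_t$ and any function of $Z^{i'}_t$ by $C(s^2+s\nu)$. By (13), $\|\bar k_t\|^2$ is the expected conditional variance of $\bar k_t$. Expanding this variance in $\breve G_t$-orthonormal coordinates gives

$$
\|\bar k_t\|^2\le\big(\nu^2+C(s^2+s\nu)\big)K_t^2 .
$$

This proves the first inequality in (14).

For the second, we may assume $s>0$. Let $\hat\theta^i_t=\mathbb E[\theta\mid\mathcal C^i_t]$. By (13) and the measurability of $k^i_t$,

$$
\mathbb E\,\theta\langle q'_t,\bar k_t\rangle=\frac1n\sum_i\mathbb E\,(\hat\theta^i_t-\hat\theta_t)\langle q'_t,k^i_t\rangle .
$$

The conditional precision of $\theta$ given $\mathcal C_t$ is $s^{-2}+j^0_t$. Since $\operatorname{Var}(\xi\mid x^i_1)\ge1-1/n$, its conditional precision given $\mathcal C^i_t$ is at most $s^{-2}\frac n{n-1}+j^0_t+j^1_t$. Both precisions are at least $s^{-2}$. Subtracting the two conditional variances gives

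$$
\|\hat\theta^i_t-\hat\theta_t\|^2\le s^4j^1_t+\frac{s^2}{n-1}.
$$

The Cauchy–Schwarz inequality completes the proof of (14).

**Step 3: the cost.** Let $\tilde\psi_t=(\theta-\hat\theta_t)\psi_t$. The vector $(\mathcal Th)_t-\tilde\psi_t+c_t$ is $\mathcal C_t$-measurable, and hence orthogonal to $\tilde\psi_t$ in expectation. By (9),

$$
\|V\|^2\ge\|\tilde\psi\|^2+2\mathbb E\langle\tilde\psi,\mathcal T\eta'+\mathcal K\bar k+f\rangle .
$$

Also,

$$
\|\eta\|^2=\|h\|^2+2\mathbb E\langle h,\eta'\rangle+\|\eta'\|^2,\qquad\frac1n\sum_i\|\breve v^i\|^2=K^2-\|\bar k\|^2 .
$$

By (12), $\|\tilde\psi\|^2-\|h\|^2=\lambda s^2-\kappa^0s^4+O(s^6)$. Replacing $\theta-\hat\theta_t$ by $\theta$ in the two cross terms changes them by at most $Cs^2(\|\bar k\|+\nu)$. Using $\mathcal T^*\psi-\phi=\lambda\phi$, $\mathcal K^*\psi=q$ and (10), we obtain

$$
\begin{aligned}
\mathcal E_I\ge{}&\lambda s^2+2bs\nu-\kappa^0s^4+K^2+2\mathbb E\,\theta\langle q,\bar k\rangle+2\lambda\,\mathbb E\,\theta\langle\phi,\eta'\rangle\\
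&-C\big[s^6+s^2(\|\bar k\|+\nu)+\|\bar k\|^2+\nu^2\big].
\end{aligned}
$$

The part of $\eta'$ that depends on $\omega$ contributes at most $C|\lambda|s\nu$ in absolute value. Apply (14) to every term that contains $\bar k$. This yields

$$
\begin{aligned}
\mathcal E_I\ge{}&\lambda s^2+2bs\nu-\kappa^0s^4+\sum_{t\in I}\Big[\big(1-C(s+\nu)^2\big)K_t^2-2\beta_tK_t\Big]\\
&-C\big[s^6+(|\lambda|+s)s\nu+\nu^2\big],
\end{aligned}
$$

where $\beta_t=s^2|q_t|\sqrt{j^1_t}+C\big((|\lambda|+s)s^2+s\nu\big)$. For small $s$ and large $n$, the coefficient of $K_t^2$ is at least $1/2$. Minimizing over each $K_t$ bounds the sum below by

$$
-\frac{\sum_t\beta_t^2}{1-C(s+\nu)^2}\ge-\kappa^1s^4-C\big[(|\lambda|+s)s^4+s^2\nu\big].
$$

The lemma follows. ∎

## Appendix III: The Worst-Case Cost of the Linear Strategy

**Lemma 3.** *Let Assumption 3 hold, let $I$ be critical, and put $\mu=|\lambda|+\epsilon$. If $\gamma$ is close enough to $\gamma_c$ and $\epsilon$ is small enough, then under $\mathbf g^\epsilon$, for every $n$ and every disturbance,*

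$$
\mathcal E_I\le\sup_{s\ge0}\big\{(\lambda-2\kappa\epsilon+C\mu^{3/2})s^2+2bs\nu\big\}+(\kappa+C\mu^{1/2})\epsilon^2+C\nu^2 .
$$

*Proof.* **Step 1: deviations from the mean.** Write the local correction in (6) as $k^i=-\epsilon\mathcal Hy^i$. By (8), $\breve v^i=-\epsilon\mathcal H(\breve\eta^i+\breve w^i)$. Moreover, $\|\mathcal H\breve w^i\|^2=(1-1/n)\kappa^1$. Inequality (11) gives

$$
\|\breve v^i\|^2-\|\breve\eta^i\|^2\le\kappa^1\epsilon^2+C\epsilon^4. \tag{15}
$$

**Step 2: decomposition of an arbitrary attack.** Let $\varpi_r=(a^0_r)^\top(\Sigma^0_r)^{-1}w^0_r$. These variables are independent and centered, with variances $j^0_{r+1}-j^0_r$. Define

$$
\hat\phi=\epsilon\sum_{r\in I}\varpi_r\phi_{>r},\qquad\hat\psi=\epsilon\sum_{r\in I}\varpi_r\psi_{>r},\qquad\theta=\frac{\langle\phi_\tau,\eta_\tau\rangle}{|\phi_\tau|^2},
$$

and define $\zeta$ by

$$
\eta=\theta\phi-\hat\phi+\zeta .
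$$

Then $\theta$ is $\mathcal F_\tau$-measurable and $\zeta$ is adapted. Put $s=\|\theta\|$ and $Z=\|\zeta\|$.

The sequence $\zeta$ lies in the hyperplane $\langle\phi_\tau,\zeta_\tau\rangle=0$, which does not contain $\phi$. At $\gamma_c$, the form $|\zeta|^2-|\mathcal T\zeta|^2$ is nonnegative and its kernel is spanned by $\phi$. By continuity, there is $\alpha>0$ such that, for all $\gamma$ near $\gamma_c$,

$$
\|\mathcal T\zeta\|^2-\|\zeta\|^2\le-\alpha Z^2. \tag{16}
$$

Average (8) over $i$ and use $\bar k=-\epsilon\mathcal H\bar y$. The result is a finite causal recursion with bounded coefficients, so $\|\bar k\|\le C\epsilon(\|\eta\|+\nu)$. Using (8) again,

$$
\|y^0-w^0-\theta a^0\|+\|\bar y-\theta a^1\|\le C(Z+\epsilon+\nu+\epsilon s).
$$

Insert this in (6) and (9), and note that $\epsilon\sum_r\varpi_r\chi^r=\hat\psi-\mathcal T\hat\phi$. We obtain

$$
V=V^\circ+f+V',\qquad V^\circ=\theta(\psi-\epsilon\psi')-\hat\psi+\mathcal T\zeta,\qquad\|V'\|\le C\epsilon(Z+\epsilon+\nu+\epsilon s),
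$$

where $\psi'=\mathcal K\mathcal Ha^1+\sum_r(j^0_{r+1}-j^0_r)\chi^r$ is deterministic.

**Step 3: expansion.** We use four facts.

(a) We have $(\mathcal Ha^1)_t=j^1_tq_t$ and $\langle\psi,\chi^r\rangle=|\psi_{>r}|^2-\rho|\phi_{>r}|^2$. Hence $\langle\psi,\psi'\rangle=\kappa+O(|\lambda|)$.

(b) Independence of the $\varpi_r$ gives $\|\hat\psi\|^2-\|\hat\phi\|^2=\kappa^0\epsilon^2$.

(c) The sequences $\hat\phi$ and $\hat\psi$ are centered and independent of $(\theta,f)$. Also, $\mathbb E\,\theta\langle\psi,f\rangle\le bs\nu$ by (9).

(d) Since $\zeta$ is adapted, the deterministic sequence $\zeta^r=\mathbb E[\varpi_r\zeta]$ vanishes up to time $r$, and so does $\mathcal T\zeta^r$. Therefore

$$
\mathbb E\big[\langle\hat\psi,\mathcal T\zeta\rangle-\langle\hat\phi,\zeta\rangle\big]=\epsilon\sum_r\big[\langle\psi,\mathcal T\zeta^r\rangle-\langle\phi,\zeta^r\rangle\big]=\epsilon\lambda\sum_r\langle\phi,\zeta^r\rangle=O(\epsilon|\lambda|Z).
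$$

These facts, together with (16) and $\mathcal T^*\psi-\phi=\lambda\phi$, give

$$
\begin{aligned}
\|V^\circ\|^2-\|\eta\|^2&\le(\lambda-2\kappa\epsilon+C\mu\epsilon)s^2+\kappa^0\epsilon^2-\alpha Z^2+C\mu(s+\epsilon)Z,\\
\|V\|^2-\|V^\circ\|^2&\le2bs\nu+C\nu(\epsilon s+Z+\nu)+C\epsilon(Z+\epsilon+\nu+\epsilon s)(s+\epsilon+Z+\nu).
\end{aligned}
$$

Add the two inequalities. For small $\epsilon$, the terms that contain $Z$ total at most

$$
-\tfrac\alpha2Z^2+C(\mu s+\mu\epsilon+\nu)Z\le C(\mu^2s^2+\mu^2\epsilon^2+\nu^2).
$$

The other error terms total at most $C(\mu\epsilon s^2+\epsilon^2s+\epsilon^3+\nu^2)$. Since $\epsilon^2s\le\epsilon^{3/2}s^2+\epsilon^{5/2}$, we conclude that

$$
\|V\|^2-\|\eta\|^2\le(\lambda-2\kappa\epsilon+C\mu^{3/2})s^2+2bs\nu+(\kappa^0+C\mu^{1/2})\epsilon^2+C\nu^2 .
$$

Adding (15) proves the lemma. ∎

## Appendix IV: Proofs of the Main Results

**Proof of Theorem 1.** Under $\mathbf g^0$ we have $V=\mathcal T\eta+f$ and $\breve v^i=0$. If $\rho_I<1$, then (11) gives, for every disturbance,

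$$
\mathcal E_I\le\|f\|^2/(1-\rho_I)=O(1/n). \tag{17}
$$

This proves part 1.

For parts 2 and 3, the adversary plays $\eta=0$ and $\breve\eta^i=0$ on all other intervals, whose contributions are then nonnegative. If $\lambda>0$, Lemma 2 gives $\liminf_n\Delta_n\ge\lambda s^2-Cs^4$, which is positive for small $s>0$. This proves part 2.

Against $\mathbf g^0$, the choice $\eta=s\xi\phi$, $\breve\eta^i=0$ gives $\mathcal E_I=\lambda s^2+2bs\nu+\|f\|^2$. Letting $s\to\infty$ proves part 3. ∎

**Proof of Theorem 2.** Fix a critical interval. Let $\Lambda$ be its term in $\Lambda_n$, and let $s$ be the maximizer. Then $s\to0$ as $(\gamma,n)\to(\gamma_c,\infty)$. The first-order condition gives

$$
\lambda s^2=2\kappa s^4-bs\nu,\qquad\Lambda=\kappa s^4+bs\nu,\qquad|\lambda|s^2\le2\Lambda. \tag{18}
$$

These relations also hold when $s=0$, which occurs only if $b=0$ and $\lambda\le0$.

*Lower bound.* Apply Lemma 2 with this $s$. By (18), $|\lambda|s\nu\le C(s^3\nu+\nu^2)$. The error in Lemma 2 is thus at most

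$$
C\big[(|\lambda|+s)s^4+s^2\nu+\nu^2\big].
$$

We have $\kappa s^4\le\Lambda$, and $s^2\nu\le\delta's^4+\nu^2/\delta'$ for every $\delta'>0$. Hence $\mathcal E_I\ge(1-\delta)\Lambda-C_\delta/n$ for $\gamma$ near $\gamma_c$ and large $n$.

Use these attacks successively on the critical intervals, and use $\eta=0$, $\breve\eta^i=0$ on the others. Later disturbances do not affect earlier terms $\mathcal E_I$. Lemma 1 gives the lower bound.

*Upper bound.* On noncritical intervals take $\epsilon=0$. The bound (17) is uniform for $\gamma$ near $\gamma_c$.

On a critical interval, fix $0<\delta'<1/4$, and put $\lambda'=\lambda+\delta'|\lambda|$ and $\kappa'=(1-\delta')\kappa$. Let $s'$ and $\Lambda'$ be the maximizer and the maximum of $\lambda's^2+2bs\nu-\kappa's^4$ over $s\ge0$. Choose

$$
\epsilon=(s')^2 .
$$

Then $\mu\to0$ as $(\gamma,n)\to(\gamma_c,\infty)$. For $\gamma$ near $\gamma_c$ and large $n$, we therefore have $C\mu^{3/2}\le\delta'(|\lambda|+2\kappa\epsilon)$ and $C\mu^{1/2}\le\delta'\kappa$. Lemma 3 yields

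$$
\mathcal E_I\le\sup_{s\ge0}\{(\lambda'-2\kappa'\epsilon)s^2+2bs\nu\}+(1+\delta')\kappa\epsilon^2+C\nu^2 .
$$

If $s'>0$, then $\lambda'-2\kappa'\epsilon=-b\nu/s'$ by (18) for the primed quantities, so the supremum equals $bs'\nu$. If $s'=0$, the supremum is zero. In both cases,

$$
\mathcal E_I\le\frac{1+\delta'}{1-\delta'}\Lambda'+C\nu^2 .
$$

Finally, $|\lambda|\le|\lambda'|/(1-\delta')$ and (18) give

$$
\Lambda'\le\Lambda+\delta'\big(|\lambda|(s')^2+\kappa(s')^4\big)\le\Lambda+\frac{3\delta'}{1-\delta'}\Lambda' .
$$

Hence $\mathcal E_I\le\frac{1+\delta'}{1-4\delta'}\Lambda+C/n$ for every disturbance. Taking $\delta'$ small and summing over the intervals completes the proof. ∎

**Proof of Proposition 1.** By (2), (3) and the definition of $p_t$,

$$
p_{t+1}=(\Phi_t^\top)^{-1}\big(p_t-D_t^\top\bar G_tD_te^\phi_t\big),\qquad e^\phi_{t+1}=\Phi_te^\phi_t+\iota^\top\bar N_t^{-1}\iota\,p_{t+1},\qquad e^\phi_\tau=0 .
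$$

Thus $p_\tau$ determines the eigenvector linearly. It follows that $p_\tau\ne0$ and that the eigenspace has dimension at most $\ell_x$. Also $p_{\tau+1}\ne0$, so $\phi_\tau\ne0$ and $a^1_\tau=\iota^\top\bar N_\tau^{-1}\iota\,p_{\tau+1}\ne0$. In particular, $j^1_t>0$ for $t>\tau$.

By causality, $\phi_{>r}=(\mathcal T^*\psi_{>r})_{>r}$, and so $|\phi_{>r}|\le|\psi_{>r}|$. Therefore

$$
\kappa^0=\sum_{r\in I}(j^0_{r+1}-j^0_r)\big(|\psi_{>r}|^2-|\phi_{>r}|^2\big)\ge0 .
$$

Let $t$ be the last instant with $\psi_t\ne0$. Then $t>\tau$ and $p_{t+1}=0$, so $\breve G_tq_t=\iota^\top\bar G_t\psi_t$. If the leader is uncontrolled or decoupled, then $\bar G_t$ is block diagonal and the leader part of $D_t$ is zero. Hence $q_t\ne0$, and $\kappa\ge|q_t|^2j^1_t>0$. ∎
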